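\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\rank{\operatorname{rank}}
\newcommand\Flat{\operatorname{Flat}}

\begin{document}

\title[A short proof of tree identifiability]{A short proof of the
identifiability of tree topology for models with extra hidden states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Allman and Rhodes proved that a binary tree is generically
identifiable under a Markov model with $\kappa$ states at the leaves
and $\lambda$ at the internal nodes, if $\kappa\le\lambda<\kappa^2$.
Covarion and mixture models with few classes are the main
applications.

We derive their theorem, with the same invariants and for any number
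of leaves at once, by regrouping one sum and exhibiting one
distribution whose flattening is a multiple of the identity. The
proof needs no Kronecker factorizations, changes of root, or induced
models on subtrees.
\end{abstract}

\maketitle

\section{Introduction}

A phylogenetic model turns a tree, with numerical parameters on its
edges, into a distribution of patterns at the leaves. Inference goes
in the opposite direction, and can succeed only if the tree is
\emph{identifiable}, that is, determined by the distribution.

For the general Markov model this follows from the log-det distance
\cite{S94}. In richer models a site carries information that is never
observed. It may belong to one of several classes in a mixture, or
switch between being variable and invariable, as in the covarion
model of Tuffley and Steel \cite{TS98}. Allman and Rhodes \cite{AR06}
treated these cases together by allowing $\lambda\ge\kappa$ states at
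internal nodes, against $\kappa$ at the leaves. Their main theorem
says that if $\lambda<\kappa^2$, then the minors of certain matrices,
the quartet flattenings, identify the tree for \emph{generic}
parameters, meaning all those outside a proper subvariety.

Their proof has two stages. For four leaves it introduces an
auxiliary tensor, factors each of the three flattenings through that
tensor using Kronecker products, and computes ranks from the block
structure of the factors. For more leaves it relies on moving the
root, builds a map from the parameter space of the tree to that of
each induced quartet tree, and uses that these maps are surjective
and commute with marginalization. An analogue of the second stage is
then needed for each submodel.

\medskip

In this paper we dispense with the factorizations and with the whole
second stage. Suppose an edge $e$, in a tree of any size, separates
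the leaves $a,b$ from $c,d$. Summing last over the state at one end
of $e$ writes the flattening $ab|cd$ as a sum of $\lambda$ matrices
of rank at most one. On the other hand, if $e$ randomizes the state
and all other edges copy it, the flattening $ac|bd$ is
$\kappa^{-2}I$. No other calculation is required.

The strategy of a rank bound together with one example is that of
\cite{AR06}, and both observations have precedents. The first is the
familiar conditional independence bound, as in \cite[Lemma 1]{SFB21},
here put in a form valid for complex parameters and any root. For the
second, diagonal flattenings on four leaves appear in the proofs of
Theorem 2 and Lemma 6 of \cite{AR06}. Rhodes and Sullivant
\cite[Lemma 4.1]{RS12} put identity matrices on all but one edge of a
large tree, as one step in a longer rank computation for mixtures.
Ishteva, Park and Song \cite{IPS12}, who take $\lambda\le\kappa$,
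compute the flattenings when the two ends of $e$ are independent. Our
contribution is therefore not a new mechanism. It is that these two
observations, checked directly from the definition of the model,
already give the full theorem.

Other work goes further for narrower models. For $\lambda=\kappa$,
flattenings were used to find trees by Eriksson \cite{Eri05} (see
also \cite[Chapter 15]{Sul18}), and their exact ranks are determined
in \cite{CFS11,SFB21}. For mixtures on large trees, Kruskal's theorem
allows many more classes \cite{RS12,KS25}. We use none of these
results.

\medskip

Section \ref{sec:model} defines the model and Section \ref{sec:sub}
its submodels. Section \ref{sec:gen}, which depends only on Section
\ref{sec:model}, proves the main theorem. Section \ref{sec:an} treats
all the submodels by a single limit. Numbered results in other papers
refer to their arXiv versions.

\section{The $(\lambda,\kappa)$-state model and its flattenings}
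\label{sec:model}

Fix integers $2\le\kappa\le\lambda$ and a set of $n\ge4$ taxa. All
trees are binary, with these taxa as leaves. Each tree $T$ is rooted
at some internal vertex $r$, and its edges are directed away from
$r$. Our statements hold for every choice of roots.

A leaf takes its state in $[\kappa]=\{1,\dots,\kappa\}$, and an
internal vertex in $[\lambda]$. A parameter $s$ consists of a vector
$\pi$ indexed by the states of $r$, and for each edge $u\to v$ a
matrix $M_{uv}$ indexed by the states of $u$ and of $v$. Entries are
complex, and $\pi$ and all matrix rows sum to $1$, so the parameters
form an affine space $\C^L$. Those with non-negative entries are
\emph{stochastic}. An assignment $x=(x_v)$ of states to all vertices
has weight
\begin{equation}\label{eq:w}
w_s(x)=\pi(x_r)\prod_{u\to v}M_{uv}(x_u,x_v).
\end{equation}
Summing over the states of the internal vertices gives the joint
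distribution $\phi_T(s)\in\C^{\kappa^n}$ at the leaves. Let $V_T$ be
the closure of the image of the polynomial map $\phi_T$.

\medskip

A \emph{quartet} $q=ab|cd$ is a partition of four leaves into two
pairs. The tree $T$ \emph{displays} $q$ if some edge, necessarily
internal, separates $a,b$ from $c,d$. As in \cite{AR06}, we use two
standard facts about trees \cite{SS03}: a binary tree displays
exactly one of the three quartets on any four leaves, and two binary
trees displaying the same quartets are equal as unrooted trees.

For $P\in\C^{\kappa^n}$, the \emph{flattening} $\Flat_{ab|cd}(P)$ is
the $\kappa^2\times\kappa^2$ matrix whose $((i,j),(k,l))$ entry is
the sum of the entries of $P$ with $(x_a,x_b,x_c,x_d)=(i,j,k,l)$. For
a probability distribution, this is the joint table of the pairs
$(x_a,x_b)$ and $(x_c,x_d)$. Its rank does not depend on the order in
which the quartet is written. Put
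$$Y_q=\{P\in\C^{\kappa^n}:\rank\Flat_q(P)\le\lambda\},$$
the zero set of the $(\lambda+1)$-minors of $\Flat_q$.

\section{Mixture and covarion submodels}\label{sec:sub}

An \emph{analytic submodel} on $T$ is given by an analytic map
$\psi:U\to\C^L$, where $U$ is a connected open subset of a real
affine space. Its distributions are the points of $\phi_T(\psi(U))$.

In the examples of \cite{AR06} one has $\lambda=m\kappa$, and a
hidden state is a pair $(i,k)$ of a \emph{base} $i\in[\kappa]$ and a
\emph{class} $k\in[m]$. Every edge carries an
$m\kappa\times m\kappa$ Markov matrix, and at a leaf the class is
then forgotten. The examples are of two kinds.

\begin{enumerate}
\item \emph{Algebraic mixtures.} The matrices are block diagonal,
with one block for each class. A block is general Markov,
Jukes-Cantor, Kimura or strand symmetric, and is chosen independently
on each edge. Some classes, but not all, may instead be invariable,
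with block $I$. This includes GM+I and GM+$\cdots$+GM.

\item \emph{Rate matrix models.} The matrix on an edge $e$ is
$\exp(Qt_e)$, with a common rate matrix $Q$ and free lengths $t_e>0$.
For the general time-reversible (GTR) model with rate classes, $Q$ is
block diagonal with reversible blocks, proportional or not, of which
some but not all may be zero. For the Tuffley-Steel covarion model,
$m=2$ and
$$Q=\begin{pmatrix}R-s_1I&s_1I\\ s_2I&-s_2I\end{pmatrix},$$
with $R$ reversible and the root distribution stationary. Galtier's
SSRV model \cite{Gal01} similarly allows switching among $m$ rate
classes.
\end{enumerate}

We take all probabilities and rates to be positive unless the model
forces them to vanish, so that $U$ is a product of open simplices and
orthants. Only two features of these models will matter. For any
parameter in $U$ and any internal edge $e$:
\begin{enumerate}
\item[(A)] $\pi$ is positive, and there is a class $k$ with
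$M_e((i,k),(j,k))>0$ for all bases $i,j$;
\item[(B)] with $\pi$ and $M_e$ held fixed, the square matrices on
all other edges can be made to tend to $I$.
\end{enumerate}
For (A), take any class in which substitutions occur, and recall that
for $t>0$ the matrix $\exp(Qt)$ is positive on the diagonal and
wherever $Q$ is. For (B), let the other blocks tend to $I$, or the
other lengths to $0$.

\section{Identifiability of the tree for the general model}
\label{sec:gen}

We begin with the two observations from the introduction.

\begin{lem}\label{lem:key}
Suppose $T$ displays $ab|cd$. Then
\begin{enumerate}
\item[(i)] $\rank\Flat_{ab|cd}(\phi_T(s))\le\lambda$ for every
$s\in\C^L$;
\item[(ii)] $\Flat_{ac|bd}(\phi_T(s))=\kappa^{-2}I$ for some
stochastic $s$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $e$ separate $a,b$ from $c,d$. Let $A\ni a,b$ and $C\ni c,d$ be
the vertex sets of its two sides, and let $v$ be its end in $A$.

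(i) Each factor in \eqref{eq:w} involves only vertices of $A$, or
only vertices of $C\cup\{v\}$. So $w_s(x)=f(x_A)\,g(x_v,x_C)$, and
the $((i,j),(k,l))$ entry of the flattening is
$$\sum_{h=1}^{\lambda}
\Biggl(\sum_{\substack{x_A:\ x_v=h,\\ x_a=i,\ x_b=j}}f(x_A)\Biggr)
\Biggl(\sum_{\substack{x_C:\\ x_c=k,\ x_d=l}}g(h,x_C)\Biggr).$$
Each value of $h$ contributes a matrix of rank at most one.

(ii) Draw the states at the root and at the head of $e$ independently
and uniformly from $[\kappa]$, and let every other vertex copy its
parent. (States above $\kappa$ never occur, so the matrix rows they
index may be any probability vectors.) Then the pair $(x_a,x_c)$ is
uniform on $[\kappa]^2$ and always equals $(x_b,x_d)$. The joint
table of these pairs is therefore $\kappa^{-2}I$.
\end{proof}

For $n=4$ the next statement gives all of Theorem 2 of \cite{AR06}.
For general $n$, part (iii) is their Corollary 3, with the same
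polynomials.

\begin{thm}\label{thm:main}
Let $\lambda<\kappa^2$, let $T$ be a binary tree, and let $Z_T$ be
the union of the $Y_q$ over the quartets $q$ that $T$ does not
display.
\begin{enumerate}
\item[(i)] $V_T\subseteq Y_q$ if and only if $T$ displays $q$.
\item[(ii)] If $P\in V_{T'}$ for a binary tree $T'$, and
$P\notin Z_T$, then $T'=T$.
\item[(iii)] $X_T=\phi_T^{-1}(Z_T)$ is a proper algebraic subvariety
of $\C^L$. For $s\notin X_T$, the quartets displayed by $T$ are
exactly those $q$ for which all $(\lambda+1)$-minors of
$\Flat_q(\phi_T(s))$ vanish, and $\phi_T(s)$ arises on no other tree.
\end{enumerate}
\end{thm}

\begin{proof}
(i) If $T$ displays $q$, Lemma \ref{lem:key}(i) puts the image of
$\phi_T$, and hence its closure, in $Y_q$. If not, write $q=ac|bd$
where $T$ displays $ab|cd$. Lemma \ref{lem:key}(ii) gives a point of
the image at which $\Flat_q$ has rank $\kappa^2>\lambda$.

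(ii) If $T'\ne T$, then $T'$ displays a quartet $q$ that $T$ does
not, and $V_{T'}\subseteq Y_q\subseteq Z_T$ by (i).

(iii) By (i), $X_T$ is a finite union of proper subvarieties
$\phi_T^{-1}(Y_q)$ of $\C^L$. It is proper because a product of
non-zero polynomials is non-zero. The other claims follow from (i)
and (ii).
\end{proof}

\begin{rem}
A non-zero polynomial vanishes only on a null subset of $\R^L$, and
the stochastic parameters have non-empty interior there. So almost
every stochastic parameter identifies the tree.

The hypothesis $\lambda<\kappa^2$ cannot be weakened when $n=4$. If
$\lambda\ge\kappa^2$, each internal vertex can store the states of
its two neighboring leaves, so every probability distribution arises
on all three trees.
\end{rem}

Taking $\lambda=\kappa$ gives the generic identifiability of the tree
under the ordinary general Markov model, first proved by Steel
\cite{S94}.

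\section{Identifiability of the tree for analytic submodels}
\label{sec:an}

A submodel inherits the rank bound of Lemma \ref{lem:key}(i), but it
might lie entirely inside $X_T$. To exclude this, a limit of its
distributions serves as well as a distribution. The following extends
\cite[Lemma 5]{AR06} to limits and to $n$ leaves.

\begin{lem}\label{lem:an}
Let $\lambda<\kappa^2$ and let $\psi:U\to\C^L$ be an analytic
submodel on $T$. Suppose that for each quartet $q$ not displayed by
$T$, the closure of $\phi_T(\psi(U))$ has a point outside $Y_q$. Then
$\psi^{-1}(X_T)$ is a proper analytic subvariety of $U$, of measure
zero, and $T$ is identifiable for all parameters outside it.
\end{lem}

\begin{proof}
For each such $q$, continuity gives a $(\lambda+1)$-minor of
$\Flat_q(\phi_T(\psi(u)))$ that is not identically zero on $U$. As
$U$ is connected, the product of these analytic functions is not
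identically zero, so its zero set has measure zero. That set contains
$\psi^{-1}(X_T)$. Now apply Theorem \ref{thm:main}(iii).
\end{proof}

\begin{cor}\label{cor:sub}
For every model of Section \ref{sec:sub} with $m<\kappa$, binary
trees with any number of leaves are generically identifiable. This
includes the Tuffley-Steel and GM+I models when $\kappa\ge3$, and,
when $\kappa=4$, the SSRV model, general Markov mixtures and GTR
mixtures with at most three classes.
\end{cor}

\begin{proof}
Write a quartet not displayed by $T$ as $ac|bd$, where an edge $e$
separates $a,b$ from $c,d$, and pass to the limit in (B). Leaves on
the same side of $e$ now always show the same base, so
$(x_a,x_c)=(x_b,x_d)$ and $\Flat_{ac|bd}$ is diagonal. By (A), the
probability of base $i$ on the side of the root and base $j$ on the
other side is at least
$$\pi(i,k)\,M_e((i,k),(j,k))>0.$$
Hence the rank is $\kappa^2>m\kappa$, and Lemma \ref{lem:an} applies.
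\end{proof}

Rate matrix models are often normalized, for instance by fixing one
edge length and rescaling $Q$. This leaves the set of distributions
unchanged, and with it the hypothesis of Lemma \ref{lem:an}, so the
corollary holds for the normalized models too. The proof also needs
only $m\kappa+1$ of the diagonal entries to be non-zero, which for
four leaves is the criterion of \cite[Lemma 6]{AR06}. Like the
original argument, it does not reach $m\ge\kappa$, and so says
nothing about the two-state covarion model.

\end{document}
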